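# Noiseless Recovery of Every Sparse Channel at a Uniform Linear Array: The Exact Number of DTFT Beams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a uniform linear array (ULA) with $N\ge 2L$ antennas that measures a channel of at most $L$ paths, without noise, through Discrete-Time Fourier Transform (DTFT) beams. It is known that $2L$ such beams recover a random channel with probability 1. We ask how many beams, fixed in advance, are needed to recover *every* channel. The answer is exactly $\min\{4L,\lceil (N+4L)/3\rceil\}$. More generally, if the angles of arrival (AoAs) lie in a known sector whose width is an integer number $n$ of DFT beam spacings, the minimum is $2L$ for $n\le 2L$, $\lceil (n+4L)/3\rceil$ for $2L\le n\le 8L$, and $4L$ for $n\ge 8L$. The lower bound holds for every placement of the beams and comes from rational interpolation of $z^N$ on the unit circle. We construct sweeps that attain it and give an algebraic recovery algorithm for them. For a given sweep of $K$ beams with $n\ge K+4L-1$, a single rank test decides whether every channel is recoverable. Finally, if the beams may be chosen adaptively and $n\ge 4L-1$, the minimum is exactly $2L+1$.

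**Index Terms**

Sparse channel estimation, angle of arrival estimation, identifiability, analog beams, beam sweeping, rational interpolation, Blaschke products.

## I. INTRODUCTION

A mmWave receiver usually has many more antennas than RF chains, so it cannot observe its antennas separately. It learns the channel by beam sweeping: it steers the array in a number of directions and records one complex number for each. At a ULA, steering is a linear phase shift, and each recorded number is a sample of the DTFT of the channel. Every beam costs training time, while the channel has only a few paths. It is therefore important to know how short a sweep can be.

Kapetanović [1] studied this problem by writing the DTFT of an $L$-path channel as a rational function with few nonzero coefficients. The counts given there are $2L$ for DFT beams and $3L$ for arbitrary DTFT beams, both with probability 1 over the channel. Related rational structure underlies the sampling of Dirac streams with a sinc kernel [2] and the ESPIRA algorithm [3]. The qualification "with probability 1" cannot be dropped. DFT beams have common nulls [4], and a path that arrives from such a null is not observed at all. ESPIRA handles these paths, but it has the full DFT available. Since one sweep must serve whichever channel occurs, it is natural to ask for the shortest sweep that has no exceptional channels.

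Several works address ambiguity when the combining vectors can be designed freely. Then $2L$ measurements suffice, since one can read $2L$ consecutive antennas and apply the Matrix Pencil Method (MPM) [5]. Structured beamspace matrices that avoid ambiguity are designed in [6], [7], and beamformers that separate single-path channels on a grid are designed in [8]. In [9], $\lceil 3L/2\rceil$ generic combiners are shown to give a nonsingular Fisher matrix, which is a local property at a given channel. These results do not determine the cost of being restricted to DTFT beams. Parameter counting in the style of [10] suggests that about $4L$ generic DTFT beams are sufficient, but it does not say how many can be saved by placing them carefully.

In this work we determine the minimum. For $N\ge2L$, noiseless measurements, beams fixed in advance, and AoAs in a sector of $n$ DFT beam spacings, it equals

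$$
K^*(n,L)=\min\left\{4L,\ \max\left\{2L,\ \left\lceil \frac{n+4L}{3}\right\rceil\right\}\right\}. \tag{1}
$$

Unrestricted AoAs correspond to $n=N$. Thus, in a wide sector, DTFT beams cost exactly twice as many measurements as unconstrained combiners. In the intermediate range, each additional beam covers three additional DFT spacings. To our knowledge, both the lower bound in (1) and the sweeps that attain it in the intermediate range are new.

Section II gives the model and the questions. Section III relates ambiguous channels to rational interpolation of $z^N$. Section IV proves (1) and treats the rank test and adaptive sweeps. The recovery algorithm is given in Section V, examples in Section VI, and conclusions in Section VII.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

We use the noiseless model of [1] and assume $L\ge1$ and $N\ge 2L$ throughout. Angles are $\pi$-normalized and taken modulo 2. The steering vector is $\mathbf a(\theta)=[1\ e^{-i\pi\theta}\ \dots\ e^{-i\pi(N-1)\theta}]^T$. We call the DFT spacing $2/N$ a *beamwidth*.

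The AoAs lie in a known half-open sector of $n$ beamwidths, where $n$ is an integer and $1\le n\le N$. A *channel* is a vector

$$
\mathbf h=\sum_j g_j\,\mathbf a(\theta_j)
$$

with at most $L$ terms, distinct AoAs $\theta_j$ in the sector, and nonzero complex gains $g_j$. The empty sum is allowed. Any $2L$ distinct steering vectors are linearly independent, so $\mathbf h$ determines its AoAs and gains.

A *sweep* consists of $K$ distinct beam angles $\phi_0,\dots,\phi_{K-1}$, which may lie inside or outside the sector. Its measurements are $s_k=\mathbf a^H(\phi_k)\mathbf h$.

Let $z_k=e^{i\pi\phi_k}$, $w_j=e^{i\pi\theta_j}$ and $c_j=g_jw_j^{1-N}$. The $z_k$ are called *sampling points*. The sector becomes a half-open arc $S$ of length $2\pi n/N$ on the unit circle $\mathbb T$, and all arcs below are half-open. Summing a geometric series gives $s_k=s(z_k)$, where

$$
s(z)=\sum_j c_jD(z,w_j),\qquad D(z,w)\triangleq\frac{z^N-w^N}{z-w}, \tag{2}
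$$

and $D(w,w)=Nw^{N-1}$. We write

$$
\mathbf d(w)\triangleq[D(z_0,w)\ \dots\ D(z_{K-1},w)]^T .
$$

### B. Problem Formulation

A sweep is *universal* if different channels always give different measurements. We consider four questions:

1) What is the smallest size of a universal sweep?
2) Which beam angles attain it, and how can a given sweep be tested?
3) How many beams are saved if each angle may depend on the earlier measurements?
4) Can every channel be computed from an optimal fixed sweep without a search over the AoAs?

We will use the following standard criterion, cf. [11].

**Lemma 1.** *A sweep is universal if and only if the vectors $\mathbf d(w)$ at any $2L$ distinct points $w\in S$ are linearly independent.*

*Proof.* The differences of two channels are exactly the combinations of at most $2L$ steering vectors from the sector. Since $N\ge2L$, such a combination is nonzero exactly when one of its coefficients is nonzero. By (2), its measurement vector is $\sum_jc_j\mathbf d(w_j)$. $\square$

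### C. Application of DFT Beams

Suppose that all sampling points satisfy $z_k^N=1$. If $w^N=1$ and $w$ is not a sampling point, then $\mathbf d(w)=\mathbf 0$. A universal sweep of DFT beams must therefore contain all $n$ DFT beams of the sector. For unrestricted AoAs, this means all $N$ beams.

Common nulls can be removed by moving the beams off the DFT grid. However, they are only the simplest case of a more general obstruction, which we describe next.

## III. INTERPOLATION INTERPRETATION

For a rational function $b$, let $b[z,w]=(b(z)-b(w))/(z-w)$, with $b[w,w]=b'(w)$. The kernel $D$ is this divided difference for the function $z^N$. Hence

$$
D(z,w)=b[z,w]\quad\text{whenever } z\ne w,\ \ b(z)=z^N,\ \ b(w)=w^N. \tag{3}
$$

A constant $b$ gives the common nulls of Section II-C. We will see that a function $b$ of degree $d$ gives directions whose responses all lie in one space of dimension at most $d$. Here, the degree of $b=p/q$ in lowest terms is $\max\{\deg p,\deg q\}$.

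The first step is a form of the classical rank property of Loewner matrices [12].

**Lemma 2.** *Let $b=p/q$ be in lowest terms, of degree $d$, and without poles on $\mathbb T$. For $w\in\mathbb T$, the function $q(z)b[z,w]$ is a polynomial in $z$ of degree less than $d$ (zero if $d=0$). The polynomials belonging to at most $d$ distinct points $w$ are linearly independent.*

*Proof.* The first claim follows from $q(z)b[z,w]=(p(z)-b(w)q(z))/(z-w)$.

Suppose that $\sum_jc_jb[z,w_j]\equiv0$, with at most $d$ terms. Multiplication by $\prod_j(z-w_j)$ gives $bQ=P$, where

$$
Q=\sum_jc_j\prod_{l\ne j}(z-w_l),\qquad P=\sum_jc_jb(w_j)\prod_{l\ne j}(z-w_l).
$$

Both polynomials have degree less than $d$. Since $b$ has degree $d$, this forces $Q\equiv0$. Evaluating $Q$ at $w_j$ gives $c_j=0$. $\square$

Next, we count the solutions of $b(w)=w^N$ on $\mathbb T$. Recall that a *Blaschke product* of degree $d$ is a unimodular constant times $d$ factors of the form

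$$
\frac{z-\rho e^{iy}}{1-\rho e^{-iy}z},\qquad 0\le\rho<1,
$$

see [13]. At $z=e^{ix}$, such a factor has modulus 1, and its argument has derivative $P_\rho(x-y)$, where

$$
P_\rho(x)=\frac{1-\rho^2}{1-2\rho\cos x+\rho^2}=\sum_{l\in\mathbb Z}\rho^{|l|}e^{ilx} \tag{4}
$$

is the Poisson kernel. This kernel is positive and has integral $2\pi$ over a period.

**Lemma 3.** *Let $b$ be a rational function of degree $d$ that agrees with $z^N$ at $2d+1$ distinct points of $\mathbb T$. Then $b$ has no poles on $\mathbb T$. Moreover, for every integer $1\le\nu\le N$, each arc of $\nu$ beamwidths contains at least $\nu-d$ distinct solutions of $b(w)=w^N$.*

*Proof.* Write $b=p/q$ in lowest terms. The trigonometric polynomial $|p(e^{ix})|^2-|q(e^{ix})|^2$ has degree at most $d$ and has $2d+1$ zeros in a period, so it vanishes identically. Since $p$ and $q$ have no common root, neither vanishes on $\mathbb T$, and $|b|=1$ there.

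Let $B_1$ and $B_2$ be the Blaschke products formed from the zeros and the poles of $b$ in the open unit disk. The function $bB_2/B_1$ has no zeros or poles in the closed disk and is unimodular on $\mathbb T$. By the maximum principle, it is constant. The arguments of $B_1$ and $B_2$ are nondecreasing, and $\deg B_1\le d$. Hence the argument of $b$ increases by at most $2\pi d$ over any arc.

Define

$$
\psi(x)\triangleq Nx-\arg b(e^{ix}) \tag{5}
$$

using a continuous branch of the argument. On an arc $[x_0,x_1)$ of $\nu$ beamwidths, we have $\psi(x_1)-\psi(x_0)\ge2\pi(\nu-d)$. If $\nu>d$, the interval $[\psi(x_0),\psi(x_1))$ thus contains at least $\nu-d$ multiples of $2\pi$. By continuity, each is attained in $[x_0,x_1)$, and each gives a different solution. $\square$

These two lemmas give the obstruction behind all our lower bounds.

**Lemma 4.** *Let $t\ge0$ and $J\ge2t+1$, and let $z_0,\dots,z_{J-1}\in\mathbb T$ be distinct. Suppose that polynomials $\tilde p,\tilde q$ of degree at most $t$, not both zero, satisfy*

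$$
\tilde p(z_k)=z_k^N\tilde q(z_k),\qquad 0\le k\le J-1. \tag{6}
$$

*Then there is a set $E\subset\mathbb T$, with at least $\nu-t-J$ points in each arc of $\nu$ beamwidths, such that the vectors $(D(z_k,w))_{0\le k<J}$, $w\in E$, span a space of dimension at most $t$. If $J=2t+1$, such polynomials always exist.*

*Proof.* For $J=2t+1$, (6) is a homogeneous system of $2t+1$ equations in $2t+2$ unknowns. This proves the last claim.

Neither polynomial in (6) is zero, since the other would then have $J>t$ roots and be zero as well. Let their greatest common divisor have degree $e$, and cancel it to obtain $b=p/q$ of degree $d\le t-e$. Call an index $k$ *good* if $z_k$ is not a root of the cancelled factor. For a good index, $p(z_k)=z_k^Nq(z_k)$. Coprimality gives $q(z_k)\ne0$, so $b(z_k)=z_k^N$.

There are at least $J-e\ge2d+1$ good indices, so Lemma 3 applies. Let $E$ consist of the solutions of $b(w)=w^N$ on $\mathbb T$ other than $z_0,\dots,z_{J-1}$. Each arc of $\nu$ beamwidths contains at least $\nu-d-J\ge\nu-t-J$ points of $E$.

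For $w\in E$ and good $k$, (3) gives $D(z_k,w)=b[z_k,w]$. By Lemma 2, the good coordinates of our vectors lie in a space of dimension at most $d$. There are at most $e$ other coordinates, so the total dimension is at most $d+e\le t$. $\square$

## IV. THE NUMBER OF BEAMS

### A. Lower bound

**Theorem 1.** *Every universal sweep has at least $K^*(n,L)$ beams.*

*Proof.* Lemma 1 requires $K\ge2L$. Suppose that $2L\le K<K^*(n,L)$. Then

$$
K\le4L-1,\qquad 3K\le n+4L-1. \tag{7}
$$

Put $t=K-2L$. The first inequality in (7) gives $2t+1\le K$, so we can apply Lemma 4 to the first $J=2t+1$ sampling points. By the second inequality, the resulting set $E$ has at least

$$
n-3t-1=n-3K+6L-1\ge2L
$$

points in $S$.

Choose $2L$ of them and form the $K\times2L$ matrix with columns $\mathbf d(w)$. Its first $2t+1$ rows have rank at most $t$. Its rank is therefore at most

$$
t+(K-2t-1)=2L-1 .
$$

By Lemma 1, the sweep is not universal. $\square$

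The ambiguity does not depend on paths being close together. At a large array, it occurs near any prescribed directions.

**Corollary 1.** *Let $K<4L$, and fix any $2L$ disjoint arcs in $S$, each of $6L-1$ beamwidths. Then two different channels give the same measurements, with all their paths in these arcs and at most one path in total in each arc.*

*Proof.* Add beams until $K=4L-1$, and apply Lemma 4 with $t=2L-1$ and $J=4L-1$. Since $t+J=6L-2$, each arc contains a point of $E$. The corresponding $2L$ vectors $\mathbf d(w)$ are dependent. Splitting a dependence relation into two groups of $L$ terms gives the channels. $\square$

### B. Sweeps with $4L$ beams and a rank test

As in [1], clearing denominators in (2) gives the polynomial identity

$$
v^*(z)s(z)=u_0^*(z)+z^Nu_1^*(z), \tag{8}
$$

where

$$
v^*=\prod_j(z-w_j),\qquad u_1^*=\sum_jc_j\prod_{l\ne j}(z-w_l),\qquad u_0^*=-\sum_jc_jw_j^N\prod_{l\ne j}(z-w_l).
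$$

Here the star is a label and does not denote conjugation. Note that $u_1^*(w_j)=0$ only if $c_j=0$.

Let $\mathbf T$ be the $K\times4L$ matrix with rows

$$
[\,1\ \ z_k\ \dots\ z_k^{2L-1}\ \ z_k^N\ \ z_k^{N+1}\ \dots\ z_k^{N+2L-1}\,].
$$

This matrix depends on the sweep but not on the channel.

**Theorem 2.** *If $\operatorname{rank}\mathbf T=4L$, the sweep is universal for every sector. If $n\ge K+4L-1$, this condition is also necessary.*

*Proof.* Let $\operatorname{rank}\mathbf T=4L$, and suppose that $\sum_jc_j\mathbf d(w_j)=\mathbf 0$ for $2L$ distinct points. Apply (8) to this sum. The polynomials $u_0^*,u_1^*$ have degree at most $2L-1$, and their coefficients form a null vector of $\mathbf T$. Hence $u_1^*\equiv0$ and all $c_j$ vanish. Lemma 1 gives universality.

Now let $\operatorname{rank}\mathbf T<4L$ and $n\ge K+4L-1$. If $K<4L$, then $n+4L\ge K+8L-1>3K$, and the sweep is not universal by Theorem 1. If $K\ge4L$, a null vector of $\mathbf T$ gives (6) with $J=K$ and $t=2L-1$. Lemma 4 then provides at least $n-(2L-1)-K\ge2L$ points of $S$ whose vectors $\mathbf d(w)$ span at most $2L-1$ dimensions. Again, the sweep is not universal. $\square$

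**Corollary 2.**

1) *Any $2L$ solutions of $z^N=1$, together with any $2L$ solutions of $z^N=-1$, form a universal sweep.*
2) *If $n\ge K+4L-1$, then $K$ sampling points equally spaced around $\mathbb T$ form a universal sweep if and only if*
$$
2L\le (N\bmod K)\le K-2L .
$$

*Proof.* For 1), a null vector of $\mathbf T$ gives polynomials $u_0,u_1$ of degree at most $2L-1$ such that $u_0+u_1$ and $u_0-u_1$ each have $2L$ roots. Thus $u_0=u_1=0$.

For 2), the column of $\mathbf T$ with exponent $l$ is a nonzero multiple of the $K$-point DFT vector with index $l\bmod K$. The rank is therefore $4L$ exactly when the $4L$ exponents are distinct modulo $K$. This is the stated condition. $\square$

The sweep in part 1) is contained in a DFT codebook oversampled by two.

### C. Sweeps with fewer than $4L$ beams

To attain the lower bound in the intermediate range, we deliberately place all beams at solutions of $b(z)=z^N$. The remaining solutions then have responses in a space of dimension $d$. This causes no ambiguity as long as at most $d$ of them lie in the sector.

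**Theorem 3.** *Let $b=p/q$ be in lowest terms, of degree $d$, and without poles on $\mathbb T$. Let $Z=\{w\in\mathbb T: b(w)=w^N\}$. Suppose that the $K\ge2L+d$ sampling points are simple roots of $z^N-b(z)$, and that*

$$
H\triangleq(Z\cap S)\setminus\{z_0,\dots,z_{K-1}\}
$$

*has at most $d$ points. Then, for every $W\subset S\setminus H$ with $|W|\le2L$, the vectors $\mathbf d(w)$, $w\in W\cup H$, are linearly independent. In particular, the sweep is universal.*

*Proof.* Since $b(z_k)=z_k^N$, we have

$$
D(z_k,w)=b[z_k,w]+\frac{b(w)-w^N}{z_k-w}\qquad\text{for } w\ne z_k .
$$

Also, $D(z_k,z_k)=b[z_k,z_k]+\epsilon_k$, where $\epsilon_k=Nz_k^{N-1}-b'(z_k)$ is nonzero because the root is simple. Hence the entries of any finite combination $\sum_wc_w\mathbf d(w)$ are

$$
s_k=R(z_k)+\epsilon_kc_{z_k}, \tag{9}
$$

where $c_{z_k}=0$ if $z_k$ does not occur in the combination, and

$$
R(z)\triangleq\sum_wc_w\,b[z,w]+\sum_{w\notin Z}c_w\frac{b(w)-w^N}{z-w}. \tag{10}
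$$

Suppose that the combination runs over $W\cup H$ and that all $s_k$ vanish. Each point of $W$ either lies outside $Z$ or is a sampling point. Let there be $a$ points of the first kind and $e$ of the second, so that $a+e\le2L$. By Lemma 2,

$$
q(z)R(z)\prod_{w\in W\setminus Z}(z-w)
$$

is a polynomial of degree less than $d+a$. By (9), it vanishes at $K-e\ge d+a$ sampling points. Therefore $R\equiv0$.

The first sum in (10) has no poles on $\mathbb T$. Taking residues thus gives $c_w=0$ for $w\notin Z$. Next, (9) gives $c_{z_k}=0$ for every $k$. What remains is $\sum_{w\in H}c_wb[z,w]\equiv0$. Since $|H|\le d$, Lemma 2 shows that these coefficients vanish too. Universality follows from Lemma 1. $\square$

Lemma 3 shows that a Blaschke product of degree $d\le(N-1)/3$ has at least $n-d$ solutions in the sector. We now construct one that has exactly this number.

**Lemma 5.** *Let $d\ge0$ and $n\ge4d-1$. There is a Blaschke product $b$ of degree $d$ such that $z^N-b(z)$ has exactly $N-d$ roots on $\mathbb T$, all simple, and exactly $n-d$ of them lie in $S$.*

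*Proof.* If $d=0$ or $n=N$, take $b(z)=z^d$. Otherwise $d\ge1$ and $N\ge3$. Put

$$
M=\lceil N/2\rceil,\qquad \rho=e^{-2/M},
$$

so that $d\le M\le2N/3$. Let $S$ correspond to the interval $[x_0,x_1)$ with midpoint $x_c$. Define

$$
y_j=x_c+\frac{\pi(2j-d+1)}{M},\qquad b(z)=\lambda\prod_{j=0}^{d-1}\frac{z-\rho e^{iy_j}}{1-\rho e^{-iy_j}z}, \tag{11}
$$

where the unimodular constant $\lambda$ is chosen below.

The $y_j$ are $d$ consecutive points of a grid with spacing $2\pi/M$. Summing (4) over all $M$ grid points gives

$$
\sum_{j=0}^{d-1}P_\rho(x-y_j)\le M\sum_{l\in\mathbb Z}\rho^{M|l|}=M\,\frac{1+e^{-2}}{1-e^{-2}}<1.32\,M<N .
$$

Thus the function $\psi$ in (5) has positive derivative. It increases by $2\pi(N-d)$ over a period, so there are exactly $N-d$ roots on $\mathbb T$, all simple.

It remains to count the roots in $S$. Let $2\pi\ell$ be the increase of $\arg b$ over $\mathbb T\setminus S$. Each $y_j$ lies in $[x_0,x_1)$, and its distance from either endpoint is at least

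$$
\frac{\pi n}{N}-\frac{\pi(d-1)}{M}\ge\frac{\pi(2d+1)}{N}>\alpha\triangleq\frac{2\pi d}{N}.
$$

Here $\alpha<\pi$. Integrating (4) gives

$$
\frac1{2\pi}\int_{\alpha\le|x|\le\pi}P_\rho(x)\,dx=\frac2\pi\arctan\left(\frac{1-\rho}{1+\rho}\cot\frac\alpha2\right).
$$

Now $(1-\rho)/(1+\rho)=\tanh(1/M)\le2/N$, and $\cot(\alpha/2)\le N/(\pi d)$. Summing over the $d$ factors yields

$$
0\le\ell\le d\cdot\frac2\pi\cdot\frac2N\cdot\frac N{\pi d}=\frac4{\pi^2}<1 .
$$

The increase of $\psi$ over $S$ is $2\pi(n-d+\ell)$. Choose $\lambda$ so that $\psi(x_0)=\pi(1-\ell)$. Then $\psi$ maps $[x_0,x_1)$ bijectively onto

$$
[\,\pi(1-\ell),\ 2\pi(n-d)+\pi(1+\ell)\,),
$$

which contains exactly $n-d$ multiples of $2\pi$. $\square$

We can now prove the main result.

**Theorem 4.** *Let $N\ge2L$, and let the sector have an integer width of $n$ beamwidths, $1\le n\le N$. The smallest number of fixed DTFT beams whose noiseless measurements determine every channel of at most $L$ paths in the sector is $K^*(n,L)$. For unrestricted AoAs, it is*

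$$
\min\left\{4L,\ \left\lceil\frac{N+4L}{3}\right\rceil\right\}.
$$

*Proof.* By Theorem 1, it suffices to construct a universal sweep of this size. Put

$$
d=\max\{0,\lceil(n-2L)/3\rceil\},
$$

so that $K^*(n,L)=\min\{4L,2L+d\}$. If $d\ge2L$, use part 1) of Corollary 2.

Let $d<2L$ and $K=2L+d$. If $d\ge1$, then

$$
n\ge2L+3d-2\ge4d-1. \tag{12}
$$

Thus Lemma 5 applies, as it also does for $d=0$.

Suppose first that $N-2L\ge2d$. Then $K\le N-d$, and we choose $K$ of the $N-d$ roots as sampling points, taking as many as possible from $S$. The number of unused roots in $S$ is

$$
|H|=\max\{0,\ n-2L-2d\}\le d .
$$

By Theorem 3, the sweep is universal.

Finally, suppose that $N-2L<2d$. Then $d\ge1$, and (12) gives $2d>N-2L\ge3d-2$. Hence $d=1$ and $N=2L+1=K$. Any $N$ beams determine $\mathbf h$ through an invertible Vandermonde system. $\square$

For unrestricted AoAs and $2L+2\le N\le8L-3$, the optimal sweep is particularly simple. With $d=\lceil(N-2L)/3\rceil$, one takes *any* $2L+d$ angles from the DFT grid of period $N-d$.

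If the sector width is not an integer, the minimum lies between the values of (1) at the two neighboring integers, provided that the width is at least one. These values differ by at most one beam.

### D. Adaptive sweeps

In an adaptive sweep, each sampling point is a deterministic function of the earlier measurements. We again require that different channels give different measurement sequences. The upper bound below is a standard dimension argument, while the lower bound uses Lemma 4.

**Theorem 5.** *There is an adaptive sweep of $2L+1$ beams that determines every channel. If $n\ge4L-1$, no adaptive sweep of $2L$ beams does so.*

*Proof.* Let $X_0\subset\mathbb C^N$ be the Zariski closure of the set of vectors $(\sum_{j=0}^{L-1}g_j\xi_j^l)_{0\le l<N}$, with $g_j,\xi_j\in\mathbb C$. It contains all channels and has dimension at most $2L$. Let $X_k$ be its algebraic subset consistent with the first $k$ measurements.

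The measurement at $z$ is the linear form $\sum_lh_lz^l$, and two distinct vectors give the same value for at most $N-1$ points $z$. Pick two distinct vectors in each positive-dimensional irreducible component of $X_k$, and choose $z_k\in\mathbb T$ to separate all these finitely many pairs. The measurement is then nonconstant on each such component. Hence $\dim X_{k+1}<\dim X_k$ whenever $\dim X_k>0$. It follows that $X_{2L}$ is finite, and one more beam separates all its points.

For the lower bound, consider the first $2L-1$ sampling points chosen when all measurements are zero. If some coincide, add points to obtain $2L-1$ distinct ones. Apply Lemma 4 with $t=L-1$ and $J=2L-1$. The set $E$ has at least $n-3L+2\ge L+1$ points in $S$, and we fix $L+1$ of them.

The coefficient vectors on these points that give $2L-1$ zero measurements form a space of dimension at least two. Its reduced echelon basis contains independent vectors $\mathbf c,\mathbf c'$, each of which has a zero entry. Thus every multiple of $\mathbf c$ or $\mathbf c'$ describes a channel of at most $L$ paths. All these channels lead to the same last beam. That beam annihilates some nonzero combination $\mu\mathbf c-\mu'\mathbf c'$. The different channels described by $\mu\mathbf c$ and $\mu'\mathbf c'$ then give the same $2L$ measurements. $\square$

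The adaptive strategy is an existence result, and we do not claim that it is computationally efficient.

## V. AOA RECOVERY ALGORITHM

We return to fixed sweeps. Call a sweep *type A* if $\operatorname{rank}\mathbf T=4L$, and set $H=\emptyset$ in this case. Call it *type B* if it satisfies the hypotheses of Theorem 3. All optimal sweeps constructed above are of these types, except when $n=N=2L+1$. In that case $K=N$, and one can invert the Vandermonde system and apply MPM.

For type A, we use the linear system of [1]. For type B, (9) shows that a path arriving exactly along a beam acts as an error in one sample of the rational function $R$. We locate these errors together with the poles of $R$, following the idea of Welch and Berlekamp [14].

---

**Universal Recovery Algorithm**

**Inputs:** $L$, $N$, $S$ and $\{z_k,s_k\}_{0\le k<K}$. For type B, also $b=p/q$ and $H$.

**Constraints:** The sweep is of type A or B. Measurements and arithmetic are exact.

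**Outputs:** The AoAs and gains of all paths.

**Procedure:**

1) Find any nonzero solution, with $\deg v\le L$, of the following linear system, where $0\le k<K$:
$$
\text{type A:}\quad s_kv(z_k)=u_0(z_k)+z_k^Nu_1(z_k),\qquad \deg u_0,\deg u_1<L,
$$
$$
\text{type B:}\quad q(z_k)s_kv(z_k)=u(z_k),\qquad \deg u<L+d .
$$
2) Let $W$ be the set of roots of $v$ in $S\setminus H$.
3) Solve $\sum_{w\in W\cup H}c_w\mathbf d(w)=[s_0\ \dots\ s_{K-1}]^T$.
4) For each $c_w\ne0$, output the AoA $\arg(w)/\pi$ and the gain $c_ww^{N-1}$.

---

**Theorem 6.** *Under the stated constraints, the algorithm recovers every channel of at most $L$ paths in the sector.*

*Proof.* We first show that step 1 has a nonzero solution, and that in every such solution $v$ is nonzero and vanishes at all path points $w_j\notin H$.

For type A, (8) provides the solution $(v^*,u_0^*,u_1^*)$. For any other nonzero solution, the polynomial

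$$
(u_0v^*-u_0^*v)+z^N(u_1v^*-u_1^*v)
$$

vanishes at every sampling point. Both brackets have degree at most $2L-1$, so both are zero by the rank condition. In particular, $v\equiv0$ would make the whole solution zero. Evaluating the second bracket at $w_j$ gives $u_1^*(w_j)v(w_j)=0$, and hence $v(w_j)=0$.

For type B, let $R$ be the function (10) for the true channel, and put

$$
\hat v=\prod_{w_j\notin H}(z-w_j),\qquad \hat u=qR\hat v .
$$

By Lemma 2, $\hat u$ is a polynomial of degree less than $L+d$. By (9), $(\hat v,\hat u)$ solves the system. For any nonzero solution $(v,u)$, the polynomial $u\hat v-\hat uv$ has degree less than $2L+d\le K$ and vanishes at all sampling points. Hence $u=qRv$, and $v\not\equiv0$.

If $w_j\notin Z$, then $qR$ has a pole at $w_j$, so $v(w_j)=0$. If $w_j=z_k$, then the $k$th equation and (9) give $q(z_k)\epsilon_kc_jv(z_k)=0$, so again $v(w_j)=0$.

For both types, $W\cup H$ therefore contains all path points, and $|W|\le L$. The columns in step 3 are independent by Theorem 2 and Lemma 1, or by Theorem 3. The true coefficients are thus the only solution. $\square$

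For the optimal sweeps, the algorithm solves two linear systems of size $\mathcal O(L)$ and finds the roots of one polynomial of degree at most $L$. The actual number of paths need not be known.

The questions of Section II-B now have the following answers:

1) The smallest universal sweep has $K^*(n,L)$ beams.
2) Optimal angles are given in the proof of Theorem 4. When $n\ge K+4L-1$, a given sweep is universal exactly when $\mathbf T$ has full column rank.
3) When $n\ge4L-1$, the adaptive minimum is $2L+1$.
4) Yes. Linear algebra and one polynomial root computation suffice for the sweeps constructed here.

## VI. NUMERICAL EXAMPLES

The values in this section follow from the theorems and involve no simulation. The AoAs are unrestricted throughout. Table I lists the minimum number of fixed beams. A universal sweep of DFT beams would need $N$ beams in every entry.

**TABLE I.** Values of $K^*(N,L)$.

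| | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L=6$ |
|---|---|---|---|---|---|
| $N=8$ | 4 | 6 | 7 | 8 | n/a |
| $N=16$ | 4 | 8 | 10 | 11 | 14 |
| $N=32$ | 4 | 8 | 12 | 16 | 19 |
| $N=64$ | 4 | 8 | 12 | 16 | 24 |

For $N=16$ and $L=3$, we have $d=4$. Any ten angles of the 12-point DFT grid recover every channel, and no choice of nine angles does.

For $N=32$ and $L=2$, the minimum of eight beams is attained by part 1) of Corollary 2. Part 2) shows that equally spaced sweeps do not improve monotonically with $K$. Among $8\le K\le16$, they are universal exactly for $K=9,12,13,14$.

The failure at $K=10$ illustrates Section III. If $z_k^{10}=1$, then $z_k^{32}=z_k^2$, so we can take $b(z)=z^2$. At each of the 20 points with $w^{30}=1$ and $w^{10}\ne1$, (3) gives

$$
D(z_k,w)=z_k+w .
$$

None of these directions is a common null. Nevertheless, for channels supported on them, the ten measurements reveal only the two numbers $\sum_jc_j$ and $\sum_jc_jw_j$.

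## VII. CONCLUSIONS AND FUTURE WORK

We have determined how many fixed DTFT beams are needed for noiseless recovery of every channel of at most $L$ paths at a ULA with $N\ge2L$ antennas. For a sector of integer width $n$, the answer is (1), and it depends on the array only through $n$. The lower bound comes from directions at which $z^N$ agrees with a rational interpolant of low degree. The sweeps with fewer than $4L$ beams come from interpolants that leave few such directions in the sector. For $n\ge8L$, the minimum is $4L$ with fixed beams and $2L+1$ with adaptive beams.

These results concern exact recovery and give no bound on noise amplification. The constructions leave freedom in the choice of beams, which could be used to improve conditioning. We have also not determined the adaptive minimum for $n<4L-1$, or the corresponding counts for planar arrays.
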